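\documentclass[draftcls,onecolumn,11pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title{A Short Proof of Maximal Overlap in Multiples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a list of $m$ binary strings, and let $k_1$ and $k_2$ be the least
and the greatest prefix Kolmogorov complexity of $X$ given one of its
elements. Vit\'anyi's maximal overlap theorem says that $X$ can be computed
from each element by one program of $k_1+K(m,k_1,k_2)+\log m+O(1)$ bits,
followed by $k_2-k_1$ bits that may depend on the element. We prove it with
one first-fit rule and one count. The first-fit idea is old. The splitting of
vertices, by which the earlier proofs obtain the overlap, turns out to be
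unnecessary, and so does a set of colors fixed in advance. The shorter proof
also makes the last $k_2-k_1$ bits the same for all elements. A variant gives
descriptions of $X$ from its elements that are prefixes of one string, each
shortest up to a term logarithmic in $m+k_2$.
\end{abstract}

\section{Introduction}\label{sect.intro}

Kolmogorov complexity measures the information in one object, and information
distance \cite{BGLVZ98} measures the information that separates two objects.
When a whole collection of documents or sequences is compared, the
corresponding question is how much must be added to one member to obtain all
the others. Different members lack different things, so one might expect each
to need its own supplement. In fact a single supplement serves them all, and
it is hardly longer than the longest individual one. The maximal overlap
theorem makes this precise.

\subsection{Related Work}\label{sect.relwork}

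For a list $X=(x_1,\ldots,x_m)$ of binary strings put
\[
E_{\min}(X)=\min_{x\in X}K(X|x),\qquad E_{\max}(X)=\max_{x\in X}K(X|x),
\]
and write $k_1=E_{\min}(X)$, $k_2=E_{\max}(X)$, and $l=k_2-k_1$. Information
distance was extended to lists in \cite{Li08}, where it was shown to equal
$E_{\max}(X)$ with logarithmic precision. The maximal overlap theorem,
Theorem 3.1 of Vit\'anyi \cite{Vi11}, states that one program of length
\begin{equation}\label{eq.bound}
k_1+K(m,k_1,k_2)+\log m+O(1),
\end{equation}
followed by $l$ bits that may depend on $i$, computes $X$ from $x_i$. With
$\log m$ more bits it computes any prescribed element of $X$.

The proof in \cite{Vi11} follows that of the Conversion Theorem for pairs,
Theorem 3.3 of Bennett, G\'acs, Li, Vit\'anyi, and Zurek \cite{BGLVZ98}. It
enumerates a graph determined by $m,k_1,k_2$. Every string is split into $2^l$
vertices, and a counter distributes the edges among them so that their degrees
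drop from $2^{k_2}$ to $2^{k_1}$. The new graph is then colored first-fit,
that is, always with the least color available. Both papers deduce the formula
for the distance from the overlap.

The shortest arguments we know in this subject are those of Vit\'anyi
\cite[Claim 2.2]{Vi17}, for multisets of given cardinality, and of Bauwens
\cite[Theorem 2.3]{Ba20}, for pairs. They bound the distance for plain
complexity and do not state the overlap. Each fixes a set of colors according
to the number of strings, and shows that greedy coloring never exhausts it.

\subsection{Results}

We prove the maximal overlap theorem for all nonempty finite lists
(Theorem~\ref{theo.maxo} and Corollary~\ref{cor.maxo}). The first-fit rule is
taken from \cite{BGLVZ98}, and its use without splitting is as in
\cite{Vi17,Ba20}. Two observations shorten the proof.

First, the order of deduction can be reversed. We construct one program that
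works for all elements, and cut it $l$ bits before its end. This removes the
split vertices, the counters, and the second degree bound, and $k_1$ plays no
part until the cut is made.

Second, no set of colors has to be fixed. We apply the rule to lists of all
sizes at once, in a table with infinitely many columns, where it cannot get
stuck. The construction then has the single parameter $k_2$, and we count only
once, for the list $X$ itself. The first observation is the main saving over
\cite{Vi11}. The second is a smaller saving, which applies also to
\cite{Vi17,Ba20}.

The conclusion is slightly stronger than in \cite{Vi11}. The last $l$ bits do
not depend on the element, as was known for pairs
\cite[Theorem 3.4]{BGLVZ98}, and $K(m,k_1,k_2)$ is replaced by
$K(k_2,\lceil\log m\rceil)$.

Section~\ref{sect.nested} is not needed for that proof. It shows that a
variant of the rule lets some element attaining $E_{\min}(X)$ do without the
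last $l$ bits. With a different logarithmic term, it lets every $x_i$ use only
the first $K(X|x_i)+\lceil\log m\rceil$ bits of one common string
(Theorem~\ref{theo.nested}).

\section{Preliminaries}\label{sect.prel}

{\bf Kolmogorov complexity:} A prefix machine reads its program from left to
right and decides by itself where the program ends. For each auxiliary input,
its halting programs therefore form a prefix-free set. We fix the usual
reference prefix machine $U$: for every prefix machine $T$ there is a string
$u$ with $U(up,y)=T(p,y)$ for all $p,y$. Then
$K(z|y)=\min\{|p|:U(p,y)=z\}$, and $K(z)$ is the case of empty $y$. Finite
objects are encoded as strings in a fixed effective way. Logarithms are
binary, and $\log m$ bits means $\lceil\log m\rceil$ bits. The constants in
$O(\cdot)$ depend only on $U$ and the encodings.

{\bf Lists:} A list is a nonempty finite sequence of binary strings, sorted by
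length and then lexicographically, with repetitions allowed. We write $y\in Y$
if $y$ occurs in $Y$. Given $k$, the lists $Y$ with $E_{\max}(Y)\le k$ can be
enumerated without repetition, by running all programs of length at most $k$
on all auxiliary inputs in parallel. For every string $y$,
\begin{equation}\label{eq.count}
\#\{Y:K(Y|y)\le k\}\le 2^k,
\end{equation}
because the shortest programs concerned form a prefix-free set, and so stay
distinct when padded to length $k$.

\section{Maximal Overlap}\label{sect.maxo}

From now on $X=(x_1,\ldots,x_m)$ is an arbitrary list, $k_1,k_2,l$ are as in
Section~\ref{sect.relwork}, and $s=\lceil\log m\rceil$.

\begin{theorem}\label{theo.maxo}
There are strings $p$ of length $k_1+K(k_2,s)+s+O(1)$ and $r$ of length $l$
such that $U(pr,x)=X$ for every $x\in X$.
\end{theorem}

\begin{IEEEproof}
Let $k=k_2$. Take a blank table with a row for every string and with columns
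$0,1,2,\ldots$. Enumerate the lists $Y$ with $E_{\max}(Y)\le k$, and apply the
following rule to each.
\begin{quote}
{\em Find the first column that is blank in all the rows $y\in Y$, and write
$Y$ in those rows of that column.}
\end{quote}
Let $c$ be the column that $X$ receives. When $X$ arrives, each of its at most
$m$ rows has fewer than $2^k$ entries, by \eqref{eq.count}. Every column
before $c$ contains one of these entries. Hence $c<m2^k$, and $c$ can be
written in exactly $k+s$ bits.

Consider the prefix machine that, given $x$, reads a $U$-program for $(k,s)$,
then reads $k+s$ bits as a number $c$, builds the table until the cell $(x,c)$
is filled, and outputs that entry. It yields one program for $U$, of length
$K(k,s)+k+s+O(1)$, that computes $X$ from every $x\in X$. Let $r$ be its last
$l$ bits and $p$ the rest.
\end{IEEEproof}

\begin{corollary}\label{cor.maxo}
The maximal overlap theorem holds as stated in Section~\ref{sect.relwork},
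with the same $l$ bits for all $i$.
\end{corollary}

\begin{IEEEproof}
The pair $(k_2,s)$ is computable from $(m,k_1,k_2)$, so $|p|$ is at most
\eqref{eq.bound}. To obtain $x_j$ instead of $X$, append $j-1$ written in $s$
bits, and let the machine read these bits last and output the $j$th element of
the entry. This changes only the $O(1)$ bits of $p$ that name the machine, in
a way independent of $i$ and $j$.
\end{IEEEproof}

\section{Nested Overlap}\label{sect.nested}

In Theorem~\ref{theo.maxo}, as in Theorem 3.1 of \cite{Vi11}, every element
may use all $l$ extra bits. One can ask for more, namely that an element which
lacks less information should use fewer bits. For pairs, the Conversion
Theorem \cite{BGLVZ98} has this feature; see also \cite[Chapter 12]{SUV17}.
Muchnik's theorem for several conditions \cite{Mu02},
\cite[Section 3.3]{MRS11} gives descriptions that are prefixes of one another,
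with an error logarithmic in the complexity of the object described. Our
conditions are elements of that object, and a table suffices to obtain an
error that depends on $m$ and $k_2$ only.

Write $w[n]$ for the first $n$ bits of $w$. A vector $b=(b_1,\ldots,b_m)$ of
nonnegative integers {\em covers} a list $Y=(y_1,\ldots,y_m)$ if
$K(Y|y_i)\le b_i$ for all $i$.

\begin{lemma}\label{lem.nested}
Let $A$ be a finite set of such vectors, at least one of which covers $X$.
There are a vector $b\in A$ covering $X$, a string $w$ of length
$\max_i b_i+s$, and a program $q$ of length $K(A)+O(1)$ such that
$U(q,\langle x_i,w[b_i+s]\rangle)=X$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Take a blank table whose rows and columns are both indexed by strings.
Enumerate without repetition the lists $Y=(y_1,\ldots,y_m)$ covered by some
vector of $A$, each with the first covering vector $b$ that is found. Choose
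the first $w$ of length $\max_i b_i+s$ for which all the cells
$(y_i,w[b_i+s])$ are blank, and write $Y$ in them.

To see that $w$ exists, fix $i$ and consider the $2^{b_i+s}$ cells of row
$y_i$ whose column index has length $b_i+s$. An earlier list $Z$ occupies at
most one of them, and does so only if $K(Z|y_i)\le b_i$. Since $Y$ satisfies
this inequality too, \eqref{eq.count} shows that fewer than $2^{b_i}$ of these
cells are filled. Thus each $i$ excludes less than a fraction $2^{-s}\le 1/m$
of the candidates for $w$, and some candidate remains.

Take the $b$ and $w$ assigned to $X$. The program $q$ contains a shortest
program for $A$, builds the table until the cell named by its auxiliary input
is filled, and outputs that entry.
\end{IEEEproof}

\begin{theorem}\label{theo.nested}
(i) There are a program $q$ of length at most $K(m,k_1,k_2)+O(1)$, strings $d$
of length $k_1+s$ and $r$ of length $l$, and an index $h$ with
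$K(X|x_h)=k_1$, such that
\[
U(q,\langle x_h,d\rangle)=X,\qquad
U(q,\langle x_i,dr\rangle)=X\quad(i\ne h).
\]

(ii) Let $\sigma=\sum_{i=1}^m K(X|x_i)$. There are a program $q$ of length at
most $K(m,\sigma)+O(1)$ and a string $w$ of length $k_2+s$ such that
\[
U\bigl(q,\langle x_i,w[K(X|x_i)+s]\rangle\bigr)=X\qquad(1\le i\le m).
\]
\end{theorem}

\begin{IEEEproof}
(i) Apply Lemma~\ref{lem.nested} to the set $A$ of vectors with one coordinate
equal to $k_1$ and the others equal to $k_2$. This set is computable from
$(m,k_1,k_2)$, and one of its vectors covers $X$. For the resulting $b$ and
$w$, choose $h$ with $b_h=k_1$ and write $w=dr$ with $|d|=k_1+s$. Then
$K(X|x_h)\le k_1$, and equality holds because $k_1$ is the minimum.

(ii) Apply the lemma to the set $A$ of vectors with sum $\sigma$, which is
computable from $(m,\sigma)$. Exactly one of these vectors covers $X$, namely
$(K(X|x_1),\ldots,K(X|x_m))$.
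\end{IEEEproof}

In (i) the shared part $qd$ has length at most \eqref{eq.bound}, and by itself
describes $X$ given $x_h$. In (ii) we have $\sigma\le mk_2$, so
$|q|=O(\log(m+k_2+1))$ however long the strings $x_i$ are.

\end{document}
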